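# A Lifelong Plasticity Analysis for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on a long stream of changing tasks gradually lose the ability to learn. Experiments indicate that *shrink and perturb*, which adds weight decay and Gaussian noise to every update, counters this loss of plasticity. In this paper, we prove that it preserves plasticity forever in a sufficiently wide deep ReLU network with all layers trained. The width depends on neither the training time, the number of tasks nor the input dimension. At every age the network attains the minimax discounted regret over a kernel ball, even when the inputs react to its past predictions. For smooth losses, we also show that after an arbitrary history its weights converge exponentially fast in total variation to those of a newly initialized network trained on the same new data.

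## 1 Introduction

Neural networks are increasingly trained on data that never stop changing. In this setting they suffer from *loss of plasticity*: an old network learns a new task worse than a newly initialized one (Ash and Adams, 2020; Lyle et al., 2023; Dohare et al., 2024).

A recent line of work counters this by injecting randomness. The simplest such method, shrink and perturb, multiplies the weights by a factor below one and adds noise (Ash and Adams, 2020). From extensive experiments, Dohare et al. (2024) concluded that sustained learning requires a random, non-gradient component of this kind.

Despite this evidence, we know of no proof that any such method keeps a deep network trainable indefinitely. Aging can be avoided by discarding the network on a schedule, or by choosing the width after the number of tasks is known. The difficult case is one network, one time-independent update rule and an unbounded lifetime. Neural tangent kernel (NTK) arguments need the weights to remain near their initial values, which shrink and perturb erases. Free-energy arguments need a fixed objective. Moreover, an environment that reacts to the predictions has unlimited time to discover the network's weaknesses. We therefore ask:

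<p align="center"><i>Can a deep network of fixed width be guaranteed to learn, at every age, as well as a new one?</i></p>

We show that it can. Our starting point is an idea of Chen, Cao, Gu and Zhang (2020). For infinitely wide two-layer networks on a fixed data set, they showed that under noise and weight decay it suffices for the *distribution* of the weights to remain close to initialization. We apply this idea to the joint law of all weights of a finite deep network, conditioned on what the environment has observed.

Our contributions are as follows.

- We prove that shrink and perturb with memory length $n$ has discounted regret $O(B\sqrt n)$ at every time against a kernel ball of radius $B$, which is optimal. The losses may be fully adversarial, and the inputs may depend on $b$ bits of feedback per round. At fixed depth, the required width is polynomial in $n$ and $b$ alone.
- We prove that the gap between an old network and a new one vanishes. For smooth losses, the total variation distance between their weights decays exponentially on the time scale $\tilde O(n)$. There is no finite-width error term, and the rate does not depend on the number of parameters.
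- We show that continued randomness is necessary in this model. For high-dimensional inputs, one bit of feedback per round defeats every learner that uses finitely many random bits. It also defeats every learner that stays in a fixed ball around its initialization.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $z_+=\max\{z,0\}$. Let $\gamma=N(0,I_p)$, and let $\|\cdot\|_{L^q}$ be the $L^q$ norm of a random variable or of a function under $\gamma$. For vector fields $U,V:\mathbb R^p\to\mathbb R^p$, set $\langle U,V\rangle_\gamma=\int\langle U,V\rangle\,d\gamma$, with norm $\|\cdot\|_\gamma$. The Ornstein–Uhlenbeck operator is
$$P_\rho h(z)=\mathbb E_{\xi\sim\gamma}\,h\big(\rho z+\sqrt{1-\rho^2}\,\xi\big).$$
The letter $C$ denotes an absolute constant, and $C_L$ a constant depending only on the depth $L$. Both may change from line to line.

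## 2 Related Work

Theoretical work on plasticity has concentrated on how it is lost and measured. Joudaki et al. (2025) identified manifolds that trap gradient dynamics. Wang et al. (2026) studied how to predict plasticity, and Liu and Mou (2026) studied gradually changing environments. The closest positive result we know is arXiv:2612.25645, which shows that the loss of plasticity of a two-layer network after a given number of tasks vanishes as the width tends to infinity. We fix the width first, and allow any depth and infinitely many tasks.

Online guarantees for wide networks were obtained by Cao and Gu (2019), whose width grows with the number of steps, and by Chen, Minasyan, Lee and Hazan (2021), who project onto a ball around the initialization. Regenerative regularization (Kumar et al., 2023) also anchors the weights there. Proposition 4.7 shows that anchoring cannot give our guarantee. For linear and kernel predictors, online learning with decay and discounted regret are well understood (Kivinen et al., 2004; Zhang et al., 2024).

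Our analysis follows the distribution-space view of Chen et al. (2020), whose $\chi^2$ function class also motivates our comparators. Tsipory et al. (2026) and Tiwary et al. (2026) study Langevin training and posterior sampling at finite width, for a fixed objective. The two-time kernel used below, and its relation to the Gaussian process kernel, were derived at infinite width by Avidan et al. (2023) with path-integral methods. We also use change of measure by Sibson information (Esposito et al., 2021), contraction of Rényi divergences by diffusion (Vempala and Wibisono, 2019), and one-shot coupling (Roberts and Rosenthal, 2002). Our negative results are in the spirit of the adaptive attacks on fixed random sketches of Hardt and Woodruff (2013).

## 3 Problem Setting and Preliminaries

Inputs lie on the unit sphere of $\mathbb R^d$. We consider a model $F(\theta,x)$ with $\theta\in\mathbb R^p$, and $\nabla$ always denotes the gradient in $\theta$. Our main example is the ReLU network with $L$ hidden layers of width $m$:
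$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,(z_l)_+,\qquad F(\theta,x)=w^\top h_L.\tag{3.1}$$
Here $\theta=(W_1,\dots,W_L,w)$, and the derivative of the ReLU at zero is taken to be zero.

We train with Algorithm 1, where $\ell_t'$ is a subgradient and $\mathrm{clip}_G(v)=v\min\{1,G/\|v\|\}$. The algorithm is never told that the task has changed.

> **Algorithm 1: Shrink and Perturb**
>
> **Input:** integer memory length $n\ge3$, output scale $\alpha$, step size $\eta$, threshold $G$.
>
> Set $r=e^{-1/n}$ and $\sigma=\sqrt{1-r^2}$. Draw $\theta_1\sim\gamma$.
>
> **For** $t=1,2,\dots$
> 1. Receive $x_t$, predict $\hat y_t=\alpha F(\theta_t,x_t)$, and receive a loss $\ell_t:\mathbb R\to\mathbb R$.
> 2. Set $a_t=\ell_t'(\hat y_t)$ and $g_t=\mathrm{clip}_G\big(a_t\nabla F(\theta_t,x_t)\big)$.
> 3. Draw a fresh $\xi_t\sim\gamma$ and set $\theta_{t+1}=r(\theta_t-\eta g_t)+\sigma\xi_t$.

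The data come from a *$b$-bit environment*. It has private randomness $\omega$, independent of $\theta_1$ and the noise. In round $t$:

- a message $M_t\in\{0,1\}^b$ is formed as any measurable function of $(\omega,\theta_1,\dots,\theta_t)$;
- the input $x_t$ is any measurable function of $(\omega,M_1,\dots,M_t)$;
- the loss $\ell_t$ is convex and $1$-Lipschitz, and may depend on all of $(\omega,\theta_1,\dots,\theta_t)$.

The case $b=0$ covers every task sequence that does not react to the learner. With $b=1$, the inputs may react to all past predicted labels. With $b=\lceil\log_2A\rceil$, the network may itself choose among $A$ candidate inputs. The total feedback grows without bound whenever $b\ge1$.

Plasticity concerns recent performance. For a class $\mathcal C$ of predictors, we therefore consider the discounted regret
$$\mathrm{Reg}_{t_0,t}(\mathcal C)=\sup_{f\in\mathcal C}\sum_{s=t_0}^tr^{t-s}\big[\ell_s(\hat y_s)-\ell_s(f(x_s))\big].$$
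For a general model we compare with
$$\mathcal F(B)=\Big\{x\mapsto\int\psi(\theta)F(\theta,x)\,d\gamma(\theta):\ \int\psi\,d\gamma=0,\ \|\psi\|_{L^2}\le B\Big\}.$$
When $1+\psi$ is a density with respect to $\gamma$, the quantity $\|\psi\|_{L^2}^2$ is its $\chi^2$-divergence from the initialization.

For (3.1) we also use a class that does not depend on the width. Let $\mathcal H(B)$ be the ball of radius $B$ in the reproducing kernel Hilbert space of the depth-$L$ arc-cosine kernel (Cho and Saul, 2009),
$$K(x,x')=\kappa^{\circ L}(\langle x,x'\rangle),\qquad\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{\pi}.$$

## 4 Main Results

In this section we state our guarantees for Algorithm 1. They hold for any architecture satisfying two assumptions.

**Assumption 4.1.** $F$ and $\nabla F$ are Borel and polynomially bounded in $\theta$. For all $\theta,\Delta,x$,
$$F(\theta+\Delta,x)-F(\theta,x)=\int_0^1\langle\nabla F(\theta+u\Delta,x),\Delta\rangle\,du.$$

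This assumption does not require smoothness. It implies that $\nabla F$ is the weak gradient of $F$.

**Assumption 4.2.** There are $\Gamma\ge1$, $R\ge1$ and $\varepsilon\le1$ such that, for each fixed $x$ and $Z\sim\gamma$:

1. $\mathbb EF(Z,x)^4\le\Gamma^4$ and $\mathbb E\sup_{\|\Delta\|\le2R}\|\nabla F(Z+\Delta,x)\|^8\le\Gamma^8$.
2. With probability at least $0.9$, $\ \sup_{\|\Delta\|\le2R}\|\nabla F(Z+\Delta,x)-\nabla F(Z,x)\|\le\varepsilon$.

This is a weak form of the usual NTK property. It concerns one input at a time, only at initialization, and only with constant probability.

**Proposition 4.3.** Let $m\ge C_L$ and $1\le R\le\sqrt m$. For every $d$, the network (3.1) satisfies Assumption 4.1 and both conditions of Assumption 4.2, with $\Gamma$ depending only on $L$ and
$$\varepsilon=C_L(R/\sqrt m)^{1/3}\sqrt{\log m}.$$
Moreover, for every finitely supported probability measure $\nu$ on the sphere and every $f\in\mathcal H(B)$, some $\tilde f\in\mathcal F(B)$ satisfies $\|f-\tilde f\|_{L^2(\nu)}\le C_LBm^{-1/4}$.

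Estimates of this kind are due to Allen-Zhu et al. (2019) and Daniely et al. (2016). Appendix C proves the form we need.

From now on we fix $B>0$ and set
$$J=1+bn,\qquad\alpha=\frac B{\sqrt{nJ}},\qquad\eta=\frac{\sqrt J}\Gamma,\qquad G=2\Gamma,\qquad R=8n\sqrt J.\tag{4.1}$$
For ReLU networks, none of these parameters depends on the width or the input dimension.

### 4.1 Regret Guarantees

**Theorem 4.4.** Suppose Assumptions 4.1 and 4.2 hold with $\varepsilon\le1/n$. Let $t\ge t_0\ge1$, where either $t_0=1$ or $t-t_0\ge n\log n$. Then in every $b$-bit environment,
$$\mathbb E\,\mathrm{Reg}_{t_0,t}(\mathcal F(B))\le C\Gamma B\sqrt n.$$
The expected undiscounted regret over any $k$ consecutive rounds is at most $C\Gamma B(k/\sqrt n+n^{3/2})$.

For the ReLU network (3.1), both bounds hold against $\mathcal H(B)$, with $C_L$ in place of $C\Gamma$, provided
$$m/\log^3m\ge C_Ln^8J.\tag{4.2}$$

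Neither the bounds nor the width involve the age of the network. This is not because the weights stay put. Once $t\gg n$, only a fraction $r^{t-1}$ of $\theta_1$ remains, and the rest has been replaced by fresh noise.

The theorem gives the following guarantee for a new task.

**Corollary 4.5.** Consider (3.1) under (4.2) in a $b$-bit environment. Suppose that from round $t_0$ on, each pair $(x_s,\ell_s)$ is drawn from a fixed distribution $\mathcal D$, independently of the past. Let $t-t_0\ge n\log n$, and draw $\hat s\in\{t_0,\dots,t\}$ with probability proportional to $r^{t-\hat s}$. Then for every $f\in\mathcal H(B)$,
$$\mathbb E\,\mathbb E_{(x,\ell)\sim\mathcal D}\big[\ell(\alpha F(\theta_{\hat s},x))-\ell(f(x))\big]\le C_LB/\sqrt n.$$

Thus, whatever happened before $t_0$, about $n\log n$ examples give the accuracy that a kernel method guarantees from $n$ examples.

### 4.2 Comparison with a New Network

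Empirical studies measure plasticity by training an old network and a new one on the same data. Our next result addresses this comparison directly. It makes no assumption that the new data are learnable.

**Theorem 4.6.** Suppose Assumptions 4.1 and 4.2 hold with $\varepsilon\le(24n^{3/2}\sqrt J)^{-1}$. For (3.1), it suffices that $m/\log^3m\ge C_Ln^{11}J^4$.

Before round $t_0$, let both inputs and losses depend arbitrarily on the current and past weights. From round $t_0$ on, let $(x_t,\ell_t)$ be any fixed sequence whose losses also have $H$-Lipschitz derivatives, where $H\le\sqrt n/(2\Gamma B)$. Let $\theta_t'$ be a run of Algorithm 1 on this sequence, started from $\theta'_{t_0}\sim\gamma$. Then for all $k\ge0$,
$$\mathrm{TV}\big(\mathrm{Law}(\theta_{t_0+k}),\mathrm{Law}(\theta'_{t_0+k})\big)\le2\exp\Big(-\frac k{Cn\log(nJ)}\Big).$$

By conditioning, the result extends to random new data that are independent of the history and the noise. The logistic loss is covered once $n\ge\Gamma^2B^2/4$.

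The bound tends to zero at fixed width, although the objective is nonconvex and, for (3.1), nonsmooth. It controls the difference in expectation of every statistic with values in $[0,1]$. Examples are test accuracy, the fraction of dead units, and the accuracy reached after further training by any other method. In particular, the warm-start gap of Ash and Adams (2020) decays exponentially under Algorithm 1.

### 4.3 Lower Bounds

**Proposition 4.7.**

1. For every learner and every $t\ge n$, some $0$-bit environment gives $\mathbb E\,\mathrm{Reg}_{1,t}(\mathcal H(B))\ge B\sqrt n/4$.

In the next two parts the learner predicts with the network (3.1) and every label is $+1$. The loss is $(1-\hat y_t)_+$, and a prediction is correct if $\hat y_t>0$.

2. Suppose $\theta_1\sim\gamma$ and $\|\theta_t-\theta_1\|\le D$ for all $t$, and let $d\ge16m(1+D)^2$. In some $1$-bit environment, with probability at least $1-e^{-d/32}$, only finitely many predictions are correct.
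3. Suppose $d>m$, and the learner is deterministic given a random seed with countably many possible values. In some $1$-bit environment, only finitely many predictions are correct.

Part 1 is standard and shows that the discounted rate in Theorem 4.4 is optimal. Part 2 covers projection onto a ball, and regenerative regularization with clipped gradients. Part 3 covers every deterministic optimizer started from a finite-precision initialization. Parts 2 and 3 use high input dimension, and their proofs use the absence of biases in (3.1).

Algorithm 1 succeeds in these same environments. Indeed, $\kappa$ has nonnegative Taylor coefficients and $\kappa(0)=1/\pi$. Hence $K-1/\pi$ is positive semidefinite, and the constant function $1$ lies in $\mathcal H(\sqrt\pi)$. Theorem 4.4 then bounds the expected discounted fraction of errors by $C_L/\sqrt n$, for every $t\ge n$ and every $d$.

## 5 Proof of the Main Results

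In this section we derive Theorems 4.4 and 4.6 from five lemmas, which are proved in the appendix. Both proofs use the reference process
$$Z_1=\theta_1,\qquad Z_{t+1}=rZ_t+\sigma\xi_t.$$
Each $Z_t$ has law $\gamma$, and $(Z_s,Z_t)$ is a Gaussian pair with correlation $r^{t-s}$ for $s\le t$. Since $\sum_{j\ge1}r^j\le n$, every realization satisfies
$$\Delta_t:=\theta_t-Z_t=-\eta\sum_{s<t}r^{t-s}g_s,\qquad\|\Delta_t\|\le2n\sqrt J=R/4.\tag{5.1}$$
We write $\beta=\alpha\eta=B/(\Gamma\sqrt n)$.

### 5.1 Proof of Theorem 4.4

**Step 1: Closeness in distribution at every age.** Although $Z_t$ is Gaussian, it need not be Gaussian given the inputs. Each message moves its conditional law away from $\gamma$, while shrinking and perturbing move it back. The next lemma shows that the two effects balance.

**Lemma 5.1.** For all $s\le t$ and every measurable $\Psi\ge0$,
$$\mathbb E\,\Psi(Z_s,Z_t,x_s,x_t)\le e^{b(n+t-s)}\sup_{x,x'}\|\Psi(Z_s,Z_t,x,x')\|_{L^2},$$
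where the supremum is over fixed inputs.

A union bound over messages would give the factor $2^{bt}$. The factor in Lemma 5.1 depends on time only through the lag $t-s$.

**Step 2: Linear dynamics in the distribution space.** The tangent features of the network are continually replaced, so no fixed linearization describes it. We instead track a vector field on the whole Gaussian space. Let $\phi_t=\nabla F(\cdot,x_t)$, so that $\|\phi_t\|_\gamma\le\Gamma$, and define
$$V_1=0,\qquad V_{t+1}=rP_r(V_t-\beta a_t\phi_t).\tag{5.2}$$
Here $a_t$ is the loss derivative of the actual network.

**Lemma 5.2.** If $\varepsilon\le1/n$, then $e_t:=|\hat y_t-\langle\phi_t,V_t\rangle_\gamma|$ satisfies $\mathbb Ee_t\le60\Gamma B/\sqrt n$ for every $t$.

**Step 3: Comparators that withstand the noise.** Every target is represented by a field that is cheap to maintain under the damping $rP_r$.

**Lemma 5.3.** For each $f\in\mathcal F(B)$ there is a field $U$ with $\|U\|_\gamma\le B$ and $f(x)=\langle\nabla F(\cdot,x),U\rangle_\gamma$ for all $x$, such that for every square-integrable field $V$,
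$$\|rP_rV-U\|_\gamma^2\le r\|V-U\|_\gamma^2+B^2/n.$$

We can now combine the three steps.

*Proof of Theorem 4.4.* Fix $f\in\mathcal F(B)$ and its field $U$. Put
$$\Phi_s=\|V_s-U\|_\gamma^2,\qquad Q_s=a_s\langle\phi_s,V_s-U\rangle_\gamma.$$
By convexity and $|a_s|\le1$,
$$\ell_s(\hat y_s)-\ell_s(f(x_s))\le Q_s+e_s.\tag{5.3}$$
Lemma 5.3 and (5.2) give $\Phi_{s+1}\le r(\Phi_s-2\beta Q_s+\beta^2\Gamma^2)+B^2/n$. Since $\beta^2\Gamma^2=B^2/n$ and $1/r\le3$,
$$2\beta Q_s\le\Phi_s-r^{-1}\Phi_{s+1}+4B^2/n.\tag{5.4}$$
Multiply by $r^{t-s}$ and sum. The potentials telescope and the weights sum to at most $2n$, so
$$\sum_{s=t_0}^tr^{t-s}Q_s\le\frac{r^{t-t_0}\Phi_{t_0}+8B^2}{2\beta}.$$

We have $\Phi_1\le B^2$. In general, (5.2) gives $\|V_{t_0}\|_\gamma\le\beta\Gamma n=B\sqrt n$, so $\Phi_{t_0}\le4B^2n$. Under either condition on $t_0$, it follows that $r^{t-t_0}\Phi_{t_0}\le4B^2$. These bounds hold on every realization and for all $f$ at once. Hence
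$$\mathrm{Reg}_{t_0,t}(\mathcal F(B))\le6\Gamma B\sqrt n+\sum_{s=t_0}^tr^{t-s}e_s,$$
and Lemma 5.2 gives the first claim.

Summing (5.4) over $k$ consecutive rounds without weights, and using $r^{-1}\ge1$, gives $\sum Q_s\le2\Gamma B(n^{3/2}+k/\sqrt n)$. With (5.3) and Lemma 5.2, this is the second claim.

For (3.1), condition (4.2) and Proposition 4.3 give $\varepsilon\le1/n$. Apply the last part of that proposition to the realized inputs, weighted as in the regret. Replacing $\mathcal F(B)$ by $\mathcal H(B)$ then costs at most $C_LBm^{-1/4}\le C_LB/\sqrt n$ per unit of weight. ∎

*Proof of Corollary 4.5.* The pair $(x_s,\ell_s)$ is independent of $\theta_s$, so the expected regret against $f$ in round $s$ is the expected excess risk of $\theta_s$. Divide the bound of Theorem 4.4 by $\sum_{s=t_0}^tr^{t-s}\ge n/e$. ∎

### 5.2 Proof of Theorem 4.6

For $t\ge t_0$, write the update as $\theta_{t+1}=T_t(\theta_t)+\sigma\xi_t$, where the map $T_t$ is deterministic.

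**Step 1: Contraction near a typical Gaussian point.**

**Lemma 5.4.** Under the assumptions of Theorem 4.6, for each $t\ge t_0$ there is a set $\mathcal G_t$ with $\gamma(\mathcal G_t)\ge1-4e^{-R^2/4}$ and the following property. If $\theta$ and $\theta'$ are both within distance $R$ of a point of $\mathcal G_t$, then
$$\|T_t(\theta)-T_t(\theta')\|\le e^{-1/(2n)}\|\theta-\theta'\|+4\varepsilon\sqrt J.$$

**Step 2: Merging two nearby networks.** The noise can absorb the remaining distance. We need a coupling that keeps the networks close even when it fails.

**Lemma 5.5.** Let $\|\delta\|\le1$ and $\xi\sim\gamma$. Using independent randomness, one can construct $\xi'\sim\gamma$ such that $\|\xi'-\xi\|\le2$ always and $\mathbb P(\xi'=\xi+\delta)\ge0.24$.

**Step 3: Removing the finite-width error.** Conditioning on repeated failures to merge could concentrate $Z_t$ on atypical points. We rule this out by tracking the $L^2$ norm of its density on the failure event.

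*Proof of Theorem 4.6.* Start the new network at $\theta'_{t_0}=Z_{t_0}$, which has law $\gamma$ whatever the history. Let
$$N=\lceil2n\log(2R\sqrt n)\rceil\le Cn\log(nJ),\qquad t_j=t_0+jN.$$
Block $j$ consists of rounds $t_j,\dots,t_{j+1}-1$. The networks use the same noise, except in the last round $t$ of a block. In that round, if
$$\delta=\big(T_t(\theta_t)-T_t(\theta_t')\big)/\sigma$$
satisfies $0<\|\delta\|\le1$, the new network uses the noise $\xi_t'$ from Lemma 5.5. The networks merge when $\xi_t'=\xi_t+\delta$, and then remain equal. Each $\xi_t'$ is standard Gaussian given the past, so $\theta'$ has the required law.

By the calculation in (5.1),
$$\|\theta_t'-Z_t\|\le R/4+2/(1-r^N)\le R/2.$$
Thus both networks always lie within $R$ of $Z_t$ and of each other.

Call a block *good* if $Z_t\in\mathcal G_t$ in all its rounds. In a good block, $N$ applications of Lemma 5.4 give
$$\sigma\|\delta\|\le e^{-N/(2n)}R+12n\varepsilon\sqrt J\le n^{-1/2}\le\sigma.$$
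Since $R\ge24$ and $N\le R^3$, a block is bad with probability at most $4Ne^{-R^2/4}\le10^{-4}$. Also $r^N\le0.01$.

Define
$$q_j(z)=\mathbb P(\theta_{t_j}\ne\theta'_{t_j}\mid Z_{t_j}=z),\qquad u_j=\|q_j\|_{L^1},\qquad v_j=\|q_j\|_{L^2}.$$
Given $Z_{t_j}$, the future of $Z$ is independent of the past. If the networks differ at $t_{j+1}$, then they differed at $t_j$, and either a merging attempt failed or the block was bad. By Cauchy–Schwarz,
$$u_{j+1}\le0.76u_j+\mathbb E\big[q_j(Z_{t_j})\mathbf 1\{\text{block }j\text{ is bad}\}\big]\le0.76u_j+0.01v_j.$$
Merged networks stay merged and $Z$ is reversible, so $q_{j+1}\le P_{r^N}q_j$. The operator $P_\rho$ contracts mean-zero functions in $L^2$ by the factor $\rho$. Therefore
$$v_{j+1}\le u_j+0.01v_j.$$

Together these give $u_{j+1}+v_{j+1}/10\le0.86(u_j+v_j/10)$. Since $u_0,v_0\le1$, the networks differ at time $t_0+k$ with probability at most
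$$1.1\cdot0.86^{\lfloor k/N\rfloor}\le2e^{-k/(7N)}.$$
The coupling inequality gives the total variation bound. The width condition follows from Proposition 4.3. ∎

## 6 Conclusion

We proved that shrink and perturb keeps a deep network of fixed width trainable for an unbounded lifetime. The network attains optimal discounted regret at every age, and for smooth losses it becomes statistically indistinguishable from a new network trained on the same data. The mechanism is that the law of its weights remains close to the initialization law, even given everything the environment has seen.

The widths we require are large polynomials, and the regret bound is relative to a kernel class. Guarantees for narrow networks that learn features, and for retaining old tasks, remain open.

## Appendix A. Proof of Lemmas in Section 5

### A.1 Proof of Lemma 5.1

Condition on $\omega$, which does not change the law of $Z$. The inputs are then functions of the messages. For $w\in\{0,1\}^{bt}$, let
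$$q_w(z)=\mathbb P(M_{\le t}=w\mid Z_t=z),\qquad S_t=\sum_w\|q_w\|_{L^2}.$$
Note that $\sum_w\|q_w\|_{L^1}=1$. If a function $q$ is a sum of $k$ nonnegative functions $q^{(i)}$, then
$$\sum_i\|q^{(i)}\|_{L^2}\le\sqrt k\Big(\sum_i\|q^{(i)}\|_{L^2}^2\Big)^{1/2}\le\sqrt k\,\|q\|_{L^2}.\tag{A.1}$$
In particular, $S_1\le2^{b/2}$.

Given $Z_t$, the vector $Z_{t+1}$ is independent of $M_{\le t}$. By reversibility,
$$\mathbb P(M_{\le t}=w\mid Z_{t+1})=P_rq_w(Z_{t+1}).$$
Gaussian hypercontractivity (Nelson, 1973) states that $\|P_rq\|_{L^2}\le\|q\|_{L^{1+r^2}}$. Interpolating between $L^1$ and $L^2$ gives
$$\|P_rq_w\|_{L^2}\le\|q_w\|_{L^1}^{1-\tau}\|q_w\|_{L^2}^{\tau},\qquad\tau=\frac{2r^2}{1+r^2}.$$
Sum over $w$ using Hölder's inequality, and apply (A.1) to the next message. This yields
$$S_{t+1}\le2^{b/2}S_t^\tau.$$
Since $1-\tau=\tanh(1/n)\ge1/(2n)$, induction gives $S_t\le2^{bn}$ for every $t$.

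For $s\le t$ and $w\in\{0,1\}^{bs}$, we have $\mathbb P(M_{\le s}=w\mid Z_s,Z_t)=q_w(Z_s)$. Applying (A.1) to the remaining $t-s$ messages,
$$\sum_{w\in\{0,1\}^{bt}}\big\|\mathbb P(M_{\le t}=w\mid Z_s,Z_t)\big\|_{L^2}\le2^{b(t-s)/2}S_s\le e^{b(n+t-s)}.$$
Finally, split $\mathbb E\Psi$ according to $M_{\le t}$, which determines $(x_s,x_t)$, and apply Cauchy–Schwarz to each term. ∎

### A.2 Proof of Lemma 5.2

Define the two-time kernel and its approximation error by
$$\Theta_\rho(x,x')=\langle P_\rho\nabla F(\cdot,x),\nabla F(\cdot,x')\rangle_\gamma,$$
$$\mathcal E_\rho(z,z',x,x')=\sup_{\|\Delta\|,\|\Delta'\|\le R}\big|\langle\nabla F(z+\Delta,x),\nabla F(z'+\Delta',x')\rangle-\Theta_\rho(x,x')\big|.$$
Note that $|\Theta_\rho|\le\Gamma^2$. The following lemma upgrades the constant probability in Assumption 4.2 to exponentially small tails.

**Lemma A.1.** Let $(Z,Z')$ be a standard Gaussian pair with correlation $\rho\in[0,1]$. For fixed $x,x'$ and $0<u\le R$,
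$$\big\|(\mathcal E_\rho(Z,Z',x,x')-10\Gamma\varepsilon)_+\big\|_{L^2}\le12\Gamma^2e^{-R^2/16},$$
$$\big\|(|F(Z,x)|-2\Gamma(1+u))_+\big\|_{L^2}\le2\Gamma e^{-u^2/16}.$$

*Proof of Lemma 5.2.* Write $\mathcal E_{s,t}=\mathcal E_{r^{t-s}}(Z_s,Z_t,x_s,x_t)$. If $0\le t-s\le n^2$, then $b(n+t-s)\le n^2J$, whereas $R^2/16=4n^2J$. Lemmas 5.1 and A.1, the latter with $u=4\sqrt J$, therefore give
$$\mathbb E\,\mathcal E_{s,t}\le22\Gamma^2/n\quad(0\le t-s\le n^2),\qquad\mathbb E|F(Z_t,x_t)|\le12\Gamma\sqrt J.\tag{A.2}$$

Let $\bar g_t=\int_0^1\nabla F(Z_t+u\Delta_t,x_t)\,du$. By Assumption 4.1, (5.1) and (5.2),
$$\hat y_t-\langle\phi_t,V_t\rangle_\gamma=\alpha F(Z_t,x_t)-\beta\sum_{s<t}r^{t-s}A_{s,t},$$
where $A_{s,t}=\langle g_s,\bar g_t\rangle-a_s\Theta_{r^{t-s}}(x_s,x_t)$.

We bound $A_{s,t}$ in two ways. Write $g_s=c_sa_s\nabla F(\theta_s,x_s)$ with $c_s\in[0,1]$. We have $\|\nabla F(\theta_s,x_s)\|^2\le\Gamma^2+\mathcal E_{s,s}$, so $c_s<1$ implies $\mathcal E_{s,s}>3\Gamma^2$. Hence
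$$|A_{s,t}|\le\mathcal E_{s,t}+\Gamma^2\mathbf 1\{c_s<1\}\le\mathcal E_{s,t}+\mathcal E_{s,s}/3.$$
Since $\|g_s\|\le2\Gamma$, we also have
$$|A_{s,t}|\le2\Gamma\sqrt{\Gamma^2+\mathcal E_{t,t}}+\Gamma^2\le3\Gamma^2+\mathcal E_{t,t}.$$

Use the first bound for lags at most $n^2$, whose weights sum to at most $n$. Use the second for larger lags, whose weights sum to at most $ne^{-n}\le1$. By (A.2),
$$\mathbb Ee_t\le12\alpha\Gamma\sqrt J+\beta(30\Gamma^2+11\Gamma^2)\le60\Gamma B/\sqrt n.\qquad∎$$

### A.3 Proof of Lemma 5.3

Let $h^{(j)}$ denote the component of a function $h$ in the span of the Hermite polynomials of degree $j$, taken coordinatewise for fields. We use three standard facts:

- $P_\rho h^{(j)}=\rho^jh^{(j)}$;
- $(\nabla h)^{(j-1)}=\nabla h^{(j)}$ whenever $h$ and $\nabla h$ are square integrable;
- $\langle\nabla h^{(j)},\nabla\psi^{(j)}\rangle_\gamma=j\int h^{(j)}\psi^{(j)}d\gamma$.

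Let $\psi$ represent $f$, and set $U=\sum_{j\ge1}\nabla\psi^{(j)}/j$. Since $\psi^{(0)}=0$,
$$\langle\nabla F(\cdot,x),U\rangle_\gamma=\int F(\cdot,x)\psi\,d\gamma=f(x),\qquad\sum_{j\ge0}(j+1)\|U^{(j)}\|_\gamma^2=\|\psi\|_{L^2}^2\le B^2.$$

On degree $j$, the operator $rP_r$ is multiplication by $c=r^{j+1}$. This satisfies $c\le r$ and $1-c\le(j+1)/n$. By convexity of the squared norm,
$$\|cV^{(j)}-U^{(j)}\|_\gamma^2\le c\|V^{(j)}-U^{(j)}\|_\gamma^2+(1-c)\|U^{(j)}\|_\gamma^2.$$
Summing over $j$ proves the lemma. ∎

### A.4 Proof of Lemma 5.4

We use Gaussian concentration in the following form (Ledoux, 2001). In any dimension, if a set $\mathcal A$ has standard Gaussian measure at least $1/4$, then a standard Gaussian vector $X$ satisfies
$$\mathbb P(\mathrm{dist}(X,\mathcal A)\ge u)\le4e^{-u^2/4}.\tag{A.3}$$

Call $z$ *regular for $x$* if, for all $\|\Delta\|\le2R$,
$$\|\nabla F(z+\Delta,x)\|\le2\Gamma\quad\text{and}\quad\|\nabla F(z+\Delta,x)-\nabla F(z,x)\|\le\varepsilon.$$
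By Assumption 4.2 and Markov's inequality, the regular points have measure at least $0.9-2^{-8}$. Let $\mathcal G_t$ be the open $R$-neighborhood of the points regular for $x_t$. Its measure is as claimed by (A.3).

Let $\theta,\theta'$ lie in the ball of radius $R$ around $z\in\mathcal G_t$, and put $v=\nabla F(z,x_t)$ and $D=\theta-\theta'$. On this ball the gradient has norm at most $2\Gamma$, so there is no clipping. It is also within $2\varepsilon$ of $v$. Thus
$$F(\theta,x_t)-F(\theta',x_t)=\langle v,D\rangle+\zeta,\qquad|\zeta|\le2\varepsilon\|D\|.$$
The two loss derivatives differ by $c\alpha(\langle v,D\rangle+\zeta)$ for some $c\in[0,H]$. Consequently,
$$\|T_t(\theta)-T_t(\theta')\|\le r\Big(\|(I-\beta c\,vv^\top)D\|+4\beta H\Gamma\varepsilon\|D\|+4\eta\varepsilon\Big).$$
Since $\beta H\le1/(2\Gamma^2)$, we have $\beta c\|v\|^2\le2$, and so $\|I-\beta c\,vv^\top\|\le1$. The right side is therefore at most $r(1+2\varepsilon)\|D\|+4\varepsilon\sqrt J$. Finally, $2\varepsilon\le1/(2n)$ gives $r(1+2\varepsilon)\le e^{-1/(2n)}$. ∎

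### A.5 Proof of Lemma 5.5

The case $\delta=0$ is trivial. Otherwise put $v=\delta/\|\delta\|$ and $g=\langle\xi,v\rangle$, and let $\varphi$ be the standard normal density.

If $g\in[-1,1)$, mark it with probability $\varphi(1)/\varphi(g)$. Marked values have the constant density $\varphi(1)$ on $[-1,1)$. For a marked value, let $g'$ be $g+\|\delta\|$ reduced modulo $2$ into $[-1,1)$. Otherwise let $g'=g$.

A cyclic shift preserves a constant density, so $\xi'=\xi+(g'-g)v$ has law $\gamma$. Clearly $\|\xi'-\xi\|\le2$. We have $\xi'=\xi+\delta$ with probability $\varphi(1)(2-\|\delta\|)\ge\varphi(1)>0.24$. ∎

## Appendix B. Proof of the Lemma in Appendix A

*Proof of Lemma A.1.* Write $(Z,Z')=(X,\rho X+\sqrt{1-\rho^2}X')$ with $(X,X')\sim N(0,I_{2p})$. Moving $(X,X')$ by a distance $R$ moves each of $Z,Z'$ by at most $R$. Let $\mu$ be a median of
$$Y=\langle\nabla F(Z,x),\nabla F(Z',x')\rangle.$$
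Then $\mathbb EY=\Theta_\rho(x,x')$ and $|\mu|\le2\mathbb E|Y|\le2\Gamma^2$. Let $Y^*$ be the supremum defining $\mathcal E_\rho$, with $\mu$ in place of $\Theta_\rho$.

With probability greater than $3/4$, both $Z$ is regular for $x$ and $Z'$ is regular for $x'$. The intersections of this event with $\{Y\ge\mu\}$ and with $\{Y\le\mu\}$ each have probability at least $1/4$. By (A.3), $(X,X')$ is within $R$ of both sets except with probability $8e^{-R^2/4}$.

When this happens, every perturbed inner product is within $4\Gamma\varepsilon+\varepsilon^2\le5\Gamma\varepsilon$ of a number at least $\mu$, and also of a number at most $\mu$. Hence $Y^*\le5\Gamma\varepsilon$.

Assumption 4.2 gives $\|Y^*\|_{L^4}\le3\Gamma^2$. By Hölder's inequality,
$$\|(Y^*-5\Gamma\varepsilon)_+\|_{L^2}\le3\Gamma^2(8e^{-R^2/4})^{1/4}\le6\Gamma^2e^{-R^2/16}.$$
The first claim follows because $\mathcal E_\rho\le Y^*+|\mathbb EY-\mu|\le Y^*+\mathbb EY^*$.

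For the second claim, the points that are regular for $x$ and satisfy $|F(z,x)|\le2\Gamma$ have measure at least $1/4$. Within distance $u$ of them, $|F|\le2\Gamma(1+u)$. By (A.3) and Hölder's inequality, the norm in question is at most $\Gamma(4e^{-u^2/4})^{1/4}\le2\Gamma e^{-u^2/16}$. ∎

## Appendix C. Proof of Propositions in Section 4

### C.1 Proof of Proposition 4.3

For any absolutely continuous real function $g$, we have $(g_+)'=\mathbf 1\{g>0\}g'$ almost everywhere. Applying this layer by layer along a segment verifies Assumption 4.1.

**Moments.** Let $D_l=\mathrm{diag}(\mathbf 1\{z_l>0\})$, and define the backward vectors
$$v_L=w,\qquad\delta_l=\sqrt{2/m}\,D_lv_l,\qquad v_{l-1}=W_l^\top\delta_l.$$
Then $\nabla_{W_l}F=\delta_lh_{l-1}^\top$, $\nabla_wF=h_L$ and $\langle z_l,\delta_l\rangle=F$. Unprimed quantities are evaluated at $Z\sim\gamma$, and primed ones at $Z+\Delta$ with $\|\Delta\|\le2R$.

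The variable
$$\Lambda=1+m^{-1/2}\max\{\|W_1x\|,\|W_2\|,\dots,\|W_L\|,\|w\|\}$$
has moments of every order bounded independently of $m$ and $d$. Since $R\le\sqrt m$, induction bounds all $\|h_l'\|$ and $\|\delta_l'\|$ by $(C\Lambda)^L$. This gives the moment bound on the gradient.

Next, $\|h_l\|^2$ is distributed as a product of $l$ independent variables of mean $1$ and variance $5/m$. Hence
$$\mathbb E(\|h_l\|^2-1)^2\le C_L/m,\qquad\mathbb EF^4=3\,\mathbb E\|h_L\|^4\le C_L.\tag{C.1}$$

**Stability.** Put $\varrho=R/\sqrt m$ and $\tau=\varrho^{2/3}$. We claim that with probability at least $0.9$, for every $l$:

- (a) $\Lambda\le C_L$, $|F|\le C_L$ and $\|h_l\|\ge1/2$;
- (b) at most $C_Lm\tau$ coordinates of $z_l$ lie in $[-\tau,\tau]$;
- (c) $\|v_l\|_\infty\le C_L\sqrt{\log m}$.

Part (a) follows from the moment bounds and $m\ge C_L$. For (b), given the lower layers, the coordinates of $z_l$ are $N(0,\|h_{l-1}\|^2)$. Their density is at most $1$ when $\|h_{l-1}\|\ge1/2$, so Markov's inequality applies.

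Part (c) is immediate for $l=L$. For $l<L$, condition on $z_{l+1}$ and on all weights except $W_{l+1}$. This fixes $h_l$ and $\delta_{l+1}$. Then $v_l$ is Gaussian with mean $Fh_l/\|h_l\|^2$ and covariance at most $\|\delta_{l+1}\|^2I$. A union bound over coordinates, together with (a), gives (c). Taking the constants large makes the total failure probability less than $0.1$.

On this event, forward induction gives, for all $\Delta$ at once,
$$\|z_l'-z_l\|\le C_LR,\qquad\|h_l'-h_l\|\le C_L\varrho.$$
A diagonal entry of $D_l$ can change only if $|z_{l,j}|\le\tau$ or $|z'_{l,j}-z_{l,j}|\ge\tau$. The number of changes is therefore at most $C_L(m\tau+R^2/\tau^2)\le C_Lm\varrho^{2/3}$. Since
$$\delta_l'-\delta_l=\sqrt{2/m}\,\big[D_l'(v_l'-v_l)+(D_l'-D_l)v_l\big],$$
we obtain
$$\|\delta_l'-\delta_l\|\le C_L\big(\|\delta_{l+1}'-\delta_{l+1}\|+\varrho+\varrho^{1/3}\sqrt{\log m}\big),$$
where the first term is absent for $l=L$. Backward induction and the formulas for the gradient give the stated $\varepsilon$.

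**Comparison of the classes.** Put $u_l=\langle h_l(x),h_l(x')\rangle$ and $c_l=\|h_l(x)\|\|h_l(x')\|$. Given the lower layers, $u_l$ has mean $c_{l-1}\kappa(u_{l-1}/c_{l-1})$, read as zero if $c_{l-1}=0$. Its conditional variance is at most $6c_{l-1}^2/m$.

Both partial derivatives of $(u,c)\mapsto c\kappa(u/c)$ lie in $[0,1]$ on the cone $|u|\le c$. By (C.1), $\mathbb E|c_l-1|\le C_L/\sqrt m$. Induction now gives $\mathbb E|u_L-K(x,x')|\le C_L/\sqrt m$. Thus the kernel
$$K_m(x,x')=\mathbb E[F(Z,x)F(Z,x')]=\mathbb Eu_L$$
is uniformly within $C_L/\sqrt m$ of $K$.

Let $\mathbf K$ and $\mathbf K_m$ be the corresponding integral operators on $L^2(\nu)$. By polar decomposition and $\mathbb EF(Z,x)=0$, the restrictions of $\mathcal H(B)$ and $\mathcal F(B)$ are the images of the ball of radius $B$ under $\mathbf K^{1/2}$ and $\mathbf K_m^{1/2}$. The claim follows from
$$\|\mathbf K^{1/2}-\mathbf K_m^{1/2}\|\le\|\mathbf K-\mathbf K_m\|^{1/2}\le C_Lm^{-1/4}.\qquad∎$$

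### C.2 Proof of Proposition 4.7

**Part 1.** Repeat one input $x$, and let $\ell_s(z)=\epsilon_sz$ with independent uniform signs $\epsilon_s$. The learner's expected loss is zero. Since $K(x,x)=1$, the functions $\pm BK(x,\cdot)$ lie in $\mathcal H(B)$. By Khintchine's inequality, the expected regret is at least
$$B\,\mathbb E\Big|\sum_{s\le t}r^{t-s}\epsilon_s\Big|\ge\frac B{\sqrt2}\Big(\sum_{j=0}^{n-1}r^{2j}\Big)^{1/2}\ge\frac{B\sqrt n}4.$$

In the remaining parts, the message records whether the previous prediction was correct.

**Part 2.** The environment repeats its input after an error, and otherwise draws a new input uniformly from the sphere. Let $W_1$ be the initial first layer. Its smallest singular value is at least $\sqrt d-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $u=\sqrt d/4$ gives the lower bound $\sqrt d/2$.

On this event, the equation $W_1v=-\mathbf 1$ has a solution with $\|v\|\le2\sqrt{m/d}$. At $x=v/\|v\|$, every coordinate of $W_1x$ is less than $-D$. The same holds on an open neighborhood of $x$ in the sphere. On that neighborhood, every network within distance $D$ of $\theta_1$ outputs zero.

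Given $\theta_1$, each new input lands in this neighborhood with the same positive probability. Once one does, it is repeated forever. Hence almost surely only finitely many new inputs are drawn, and only finitely many predictions are correct.

**Part 3.** Enumerate the seeds as $1,2,\dots$. The environment keeps a guess $j$, initially $1$. It simulates the learner with seed $j$ on the data so far, and chooses a unit vector $x_t$ in the kernel of the simulated first layer. Such a vector exists because $d>m$. After each correct prediction it increases $j$ by one.

If the guess reaches the true seed, every later prediction is zero. The number of correct predictions is therefore less than the index of the true seed. ∎
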